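# A Short Proof of the Proximal Rate for Geodesically Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shu, Jiang, Shi and Wang show that $t$ proximal steps of size $\eta$ on a Hadamard manifold bring a geodesically convex function within $d^2(x_0,x^*)/(\eta t)$ of its minimum. Their proof, like the earlier ones, applies a triangle comparison theorem and sums inequalities between squared distances.

We give a proof without triangle comparison. Read backwards, the iterates move away from the minimizer at a speed bounded below by one constant, and a single chain of inequalities shows this. The only geometric lemma is the convexity of the distance to a point, which we prove in a few lines. The argument also improves the stated bound by a factor of four, which is optimal.

## 1 Introduction

Geodesically convex optimization carries convex analysis to curved spaces by replacing segments with geodesics. Its basic problem is

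$$\min_{x\in\mathcal M} f(x),$$

where $\mathcal M$ is a Hadamard manifold and $f$ is differentiable and geodesically convex ($g$-convex), with a minimizer $x^*$. The proximal iteration with step size $\eta>0$ is the implicit rule

$$x_k=\mathrm{Exp}_{x_{k+1}}\big(\eta\,\mathrm{grad} f(x_{k+1})\big),\qquad k=0,1,\dots \tag{1}$$

The main theorem of Shu, Jiang, Shi and Wang [9, Theorem 1] states that

$$f(x_t)-f(x^*)\le \frac{d^2(x_0,x^*)}{\eta t}\qquad(t\ge1). \tag{2}$$

It assumes neither a lower curvature bound nor a bounded domain. The simplest earlier proof of (2) known to us is due to Bento, Ferreira and Melo [3]. It rests on the following comparison theorem, which we quote only for discussion.

**Proposition 1** (law of cosines; see [3, Proposition 1]). *For any points $x,y,z$ of a Hadamard manifold,*

$$d^2(x,z)\ge d^2(x,y)+d^2(y,z)-2\big\langle \mathrm{Exp}_y^{-1}x,\ \mathrm{Exp}_y^{-1}z\big\rangle. \tag{3}$$

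Lemma 2 of [9] is (3) written in quasilinearized notation. The inequality has a clear advantage:

- Together with convexity of $f$, it gives a three-point inequality for each step. One instance of that inequality telescopes, and another shows that the last iterate is the best.

It also has two costs:

- All the geometry is delegated to a theorem that compares every geodesic triangle with a Euclidean one.
- The telescoping discards the term $d^2(x,y)$ supplied by that theorem, and the resulting constant is not sharp.

The convexity of the distance to a point is a much weaker property than (3).

**Example 1.** Give the plane the metric $dr^2+\tanh^2 r\,d\theta^2$. The distance $r$ to the origin is convex, since $\mathrm{Hess}\,r=\tanh r\,\mathrm{sech}^2 r\,d\theta^2$. Yet the curvature $2\,\mathrm{sech}^2r$ is positive everywhere, and (3) fails. Indeed, with $y$ the origin, (3) would put opposite points of the circle $r=s$ at distance at least $2s$. They are joined by a half circle of length less than $\pi$.

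This suggests a question:

> *Does the rate follow directly from the convexity of one distance function, with no triangle comparison and no loss in the constant?* **(Q)**

We show that it does.

- Theorem 1 proves (2), under the same hypotheses, with $4\eta t$ in place of $\eta t$.
- The proof works directly from (1). It uses no law of cosines, three-point inequality, quasilinearization or variational description of the step.

| Proof | Setting | Geometric input | Route to the bound | $c$ |
|---|---|---|---|---|
| Bačák [1] | CAT(0) spaces | CAT(0) inequality | three-point inequality, descent, telescoping | $1/2$ (stated as $1$) |
| Bento et al. [3] | Hadamard manifolds | inequality (3) | three-point inequality, descent, telescoping | $1/2$ |
| Shu et al. [9] | Hadamard manifolds | inequality (3) | the same, through quasilinearization | $1/2$ (stated as $1$) |
| Berg Thomsen et al. [4] | Euclidean spaces | equality in (3) | three-term potential | $1/4$ |
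| **Theorem 1** | Hadamard manifolds | **convexity of $d(\cdot,x^*)$** | **one chain of inequalities, iterated** | $\mathbf{1/4}$ |

*Table 1. Proofs of $f(x_t)-f(x^*)\le c\,d^2(x_0,x^*)/(\eta t)$.*

### 1.1 Prior Arts

In Hilbert space, the rate with $c=1/2$ is due to Güler [8]. Taylor, Hendrickx and Glineur [10] found the sharp Euclidean constant $1/4$ by performance estimation, together with the extremal example adapted in Section 4. Berg Thomsen et al. [4] recently gave a short proof of that bound. They use a potential that combines the squared distance, the gap and the squared gradient norm.

Ferreira and Oliveira [6] introduced the proximal method on Hadamard manifolds. Bačák [1] proved the rate in complete CAT(0) spaces, and Bento, Ferreira and Melo [3] gave the Riemannian proof described above. Thus (2) predates [9].

The idea closest to ours comes from finite termination at sharp minima; see Ferris [7] and, on Hadamard manifolds, Bento and Cruz Neto [2]. There one assumes that the gap grows at least linearly with the distance to the solutions, which bounds the step lengths from below. We assume no growth condition. Instead we read a slope off the last iterate and show that every earlier iterate inherits it. We have not seen this argument elsewhere.

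Section 2 supplies the geometry, and Section 3 proves the theorem. Section 4 contains supplementary remarks on which the proof does not depend.

## 2 The Distance Function of Hadamard Manifolds

This section fixes notation and proves the one geometric lemma.

### 2.1 Hadamard manifolds and Notations

A Hadamard manifold $\mathcal M$ is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. In our sign convention, $\langle R(X,Y)Y,X\rangle\le0$ for all tangent vectors $X,Y$. Fix $z\in\mathcal M$ and write

$$r(x)=d(x,z).$$

We use three foundational facts [5, Chapters 3, 5 and 7].

- *Cartan–Hadamard.* The map $\mathrm{Exp}_z$ is a diffeomorphism, and $r(\mathrm{Exp}_z w)=\|w\|$.
- *Gauss's lemma.* Away from $z$, the field $N=\mathrm{grad}\,r$ is the unit velocity of the geodesics leaving $z$. In particular, $\nabla_NN=0$ and $z=\mathrm{Exp}_y(-r(y)N(y))$.
- *Jacobi's equation.* The variation field $J$ of a family of geodesics satisfies $J''=-R(J,\gamma')\gamma'$.

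### 2.2 Convexity of the distance

The next lemma is classical. Its proof is the computation that rules out conjugate points in the usual proof of the Cartan–Hadamard theorem [5, Chapter 7].

**Lemma 1.** *The function $r$ is convex along geodesics. Consequently, for $y\ne z$ and $w\in T_y\mathcal M$,*

$$\langle N(y),w\rangle\ \le\ r(\mathrm{Exp}_y w)-r(y)\ \le\ \|w\|. \tag{4}$$

*Proof.* Along a geodesic through $z$, the function $r$ has the convex form $a|\tau-\tau_0|$ with $a\ge0$. So it suffices to show that $\mathrm{Hess}\,r\ge0$ away from $z$. Since $\nabla_NN=0$, we need only consider vectors orthogonal to $N$.

Such a vector is tangent to a sphere about $z$. It is therefore a value of $J(s)=\partial_u|_{u=0}\,\mathrm{Exp}_z(s\,e(u))$ for some curve $e(u)$ of unit vectors. This Jacobi field has $J(0)=0$, and $J'=\nabla_JN$ because the connection is torsion-free. Hence

$$\mathrm{Hess}\,r\,(J(s),J(s))=\langle J'(s),J(s)\rangle=\int_0^s\Big(\|J'\|^2-\langle R(J,N)N,J\rangle\Big)\ \ge\ 0 .$$

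The left inequality in (4) says that a convex function lies above its tangent line. The right one is the triangle inequality. ∎

### 2.3 Convex objectives

A differentiable function $f:\mathcal M\to\mathbb R$ is *$g$-convex* if

$$f(\mathrm{Exp}_y w)\ge f(y)+\langle\mathrm{grad} f(y),w\rangle\qquad\text{for all }y\in\mathcal M,\ w\in T_y\mathcal M. \tag{5}$$

This is Definition 2 of [9] with $\mu=0$ and $x=\mathrm{Exp}_y w$.

## 3 The proximal method for convex optimization over Hadamard manifolds

The rule (1) is explicit when read backwards: it is gradient ascent from $x_t$ to $x_0$. We follow it in that direction.

**Theorem 1.** *Let $f$ be differentiable and $g$-convex on a Hadamard manifold $\mathcal M$, and let $\{x_k\}$ satisfy (1) with $\eta>0$. Then, for every $z\in\mathcal M$ and every $t\ge1$,*

$$f(x_t)-f(z)\le\frac{d^2(x_0,z)}{4\eta t}.$$

*Taking $z=x^*$ gives (2).*

*Proof.* Subtract a constant so that $f(z)=0$. We may assume $f(x_t)>0$, and we set $\sigma=f(x_t)/r(x_t)>0$. Call a point $y$ *steep* if $f(y)\ge\sigma r(y)>0$. Thus $x_t$ is steep.

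Let $y$ be steep, and put $v=\mathrm{grad} f(y)$ and $x=\mathrm{Exp}_y(\eta v)$. Taking $w=-r(y)N(y)$ in (5) gives $f(y)\le r(y)\langle N(y),v\rangle$, so

$$\sigma\le\langle N(y),v\rangle\le\|v\|.$$

Combining this with (4) and (5) for $w=\eta v$ gives

$$\eta\sigma\ \le\ \eta\langle N(y),v\rangle\ \overset{(4)}{\le}\ r(x)-r(y)\ \overset{(4)}{\le}\ \eta\|v\|\ \le\ \frac{\eta\|v\|^2}{\sigma}\ \overset{(5)}{\le}\ \frac{f(x)-f(y)}{\sigma}.$$

So from $y$ to $x$, the distance $r$ gains at least $\eta\sigma$, and $f$ gains at least $\sigma$ times what $r$ gains. In particular, $x$ is steep too.

Apply this to $y=x_t,x_{t-1},\dots,x_1$ in turn. With the inequality of arithmetic and geometric means, we obtain

$$r(x_0)\ \ge\ r(x_t)+t\eta\sigma\ \ge\ 2\sqrt{t\eta\,\sigma r(x_t)}\ =\ 2\sqrt{t\eta\, f(x_t)}.\qquad ∎$$

## 4 The Proximal Operator

We record that the steps exist, that the constant is optimal, and how far the proof extends.

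### 4.1 Existence of the step

Given $x$, inequality (5) yields $f(y)\ge f(x)-\|\mathrm{grad} f(x)\|\,d(x,y)$. Hence $y\mapsto f(y)+d^2(x,y)/(2\eta)$ is coercive and attains its minimum. By Gauss's lemma, its gradient is $\mathrm{grad} f(y)-\eta^{-1}\mathrm{Exp}_y^{-1}x$. A minimizer $y$ therefore solves $x=\mathrm{Exp}_y(\eta\,\mathrm{grad} f(y))$.

### 4.2 Sharpness and scope

The following is a smoothed radial version of the example in [10].

**Proposition 2.** *On any Hadamard manifold of positive dimension, and for any $\eta>0$ and $t\ge1$, the constant $1/4$ in Theorem 1 cannot be lowered, even when $z$ minimizes $f$.*

*Proof.* Fix $D>0$ and $0<\varepsilon<D/2$, and put $\sigma=D/(2\eta t)$. Define $f=\sigma r^2/(2\varepsilon)$ where $r\le\varepsilon$, and $f=\sigma(r-\varepsilon/2)$ elsewhere. This function is differentiable and is minimized at $z$. It is a nondecreasing convex function of $r$, so it is $g$-convex by Lemma 1.

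On a ray from $z$, take the points $x_k$ with $r(x_k)=D-k\eta\sigma$ for $0\le k\le t$. At each of them $\mathrm{grad} f=\sigma N$, so they satisfy (1). Finally,

$$f(x_t)-f(z)=\frac{D^2}{4\eta t}-\frac{\sigma\varepsilon}{2},$$

and $\varepsilon$ can be taken arbitrarily small. ∎

**Remark 1.** The proof of Theorem 1 uses $\mathrm{grad} f(y)$ only through (5), so it applies unchanged to subgradients of a nonsmooth $f$. For variable step sizes, replace $t\eta$ by their sum.

**Remark 2.** The proof needs only a complete manifold on which $\mathrm{Exp}_z$ is a diffeomorphism and $r$ is convex, for the single point $z$. It therefore applies to Example 1 with $z$ the origin. Since (3) is false there, the argument cannot depend on triangle comparison implicitly.

## 5 Conclusion

The main theorem of [9] follows, with the optimal constant, from one observation. Each backward proximal step preserves the inequality $f-f(z)\ge\sigma\,d(\cdot,z)>0$ and adds at least $\eta\sigma$ to the distance from $z$. Curvature enters only through the convexity of that distance. The stochastic theorem and the inner solver of [9] are separate results and are not treated here.

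## References

1. M. Bačák, The proximal point algorithm in metric spaces, *Israel J. Math.* 194 (2013), 689–701. arXiv:1206.7074.
2. G. C. Bento and J. X. da Cruz Neto, Weak sharp minima and finite termination of the proximal point method for convex functions on Hadamard manifolds, arXiv:1205.4763 (2012).
3. G. C. Bento, O. P. Ferreira and J. G. Melo, Iteration-complexity of gradient, subgradient and proximal point methods on Riemannian manifolds, *J. Optim. Theory Appl.* 173 (2017), 548–562. Numbering as in arXiv:1609.04869.
4. D. Berg Thomsen, M. Upadhyaya, B. Goujaud, A. Dieuleveut and A. Taylor, Finding simple proofs for first-order optimization, arXiv:2607.08753 (2026).
5. M. P. do Carmo, *Riemannian Geometry*, Birkhäuser, 1992.
6. O. P. Ferreira and P. R. Oliveira, Proximal point algorithm on Riemannian manifolds, *Optimization* 51 (2002), 257–270.
7. M. C. Ferris, Finite termination of the proximal point algorithm, *Math. Program.* 50 (1991), 359–366.
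8. O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.* 29 (1991), 403–419.
9. Y. Shu, J. Jiang, L. Shi and T. Wang, Revisit first-order methods for geodesically convex optimization, arXiv:2504.06814 (2025). Numbering as in the version with this title.
10. A. B. Taylor, J. M. Hendrickx and F. Glineur, Exact worst-case performance of first-order methods for composite convex optimization, *SIAM J. Optim.* 27 (2017), 1283–1313. arXiv:1512.07516.
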